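# THE LIMITS OF MINI-BATCH SELECTION FOR CONTRASTIVE LOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how closely the choice of mini-batches alone can reproduce the full-batch gradient of the two-sided contrastive loss. Consider $N$ pairs of unit embeddings in dimension $d\ge N+6$, an inverse temperature $\beta\ge1$, and a batch size $2\le B\le N/2$ that divides $N$. Up to factors polynomial in $\beta$, the worst-case gradient bias of the best adaptive selection rule is
$$\min\{1,\ e^{\beta}/B+e^{4\beta}/B^2\},$$
and that of the best non-adaptive rule is $\min\{1,e^{2\beta}/B\}$. The adaptive lower bound allows unlimited computation and any nonnegative weights on the batches. It is matched by a polynomial-time partition-based rule. We also construct, for every $2\le B<N$, a dataset and a one-parameter shared encoder for which all $\binom NB$ mini-batch losses have the same unique minimizer, and this point is not stationary for the full-batch loss.

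## 1 INTRODUCTION

The contrastive loss compares each of $N$ samples with all the others, while training compares samples only within a mini-batch. Sreenivasan et al. (2023) proved that, for freely optimized embeddings in dimension $d\ge N-1$, the average of all $\binom NB$ mini-batch losses has the same minimizers as the full-batch loss. They then classified selection algorithms as adaptive or non-adaptive, and as partition-based or not, and proposed greedy rules that seek high-loss partitions. Cho et al. (2024) developed this approach with spectral clustering. Sachidananda et al. (2023) and Thirukovalluru et al. (2025) choose batches to reduce bounds on the gap between mini-batch and full-batch loss values.

All these methods keep the in-batch loss and change only which samples meet. For random batches, the resulting gradient is known to be biased (Chen et al., 2022). Yuan et al. (2022) prove an $O(1/\sqrt B)$ bound on the gradient norm that such training reaches, for a closely related loss. An $O(1/B)$ bias bound is standard for ratio and nested estimators with independent samples (Agapiou et al., 2017; Hu et al., 2020). The bias can be reduced by changing the estimator, through corrected logits (Blanc & Rendle, 2018), running averages (Yuan et al., 2022) or Markov chains (Yau et al., 2024). We know of no earlier lower bound on the bias that covers adaptively chosen batches.

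This leads to our question: *How much of the gap between mini-batch and full-batch gradients can any selection rule close?*

We answer it with two counterexamples that apply to all rules at once, and with a rule that matches them.

**Summary of Main Theoretical Results.** The table gives the worst-case bias up to factors polynomial in $\beta$. It assumes $\beta\ge1$, $B\mid N$, $2\le B\le N/2$ and $d\ge N+6$.

| Selection rule | $B\le e^{2\beta}$ | $e^{2\beta}\le B\le e^{3\beta}$ | $B\ge e^{3\beta}$ |
|---|---|---|---|
| Best adaptive | $1$ | $e^{4\beta}/B^2$ | $e^{\beta}/B$ |
| Best non-adaptive | $1$ | $e^{2\beta}/B$ | $e^{2\beta}/B$ |
| Partition of maximum loss | $1$ | $1$ | $1$ |

**Main findings.** Under the same assumptions and up to the same factors:

(i) No rule lowers the batch size $e^{2\beta}$ at which the bias starts to fall.

(ii) Beyond that size, adaptivity squares the bias until the gain reaches $e^\beta$, and gains nothing further.

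(iii) Requiring the batches to form a partition costs nothing.

(iv) If the embeddings retrieve every training pair correctly, the optimal rate is $\min\{1,e^\beta/B\}$, and shuffling attains it.

The loss of Sreenivasan et al. has $\beta=1$. In that case the bounds match up to absolute constants, so no rule improves the worst-case bias of shuffling by more than a constant factor.

## 2 PROBLEM SETTING

Let $\mathcal U=\{u_i\}_{i=1}^N$ and $\mathcal V=\{v_i\}_{i=1}^N$ be unit vectors in $\mathbb R^d$. Put $S_{ij}=\beta u_i^\top v_j$ and $K_{ij}=e^{S_{ij}}$. The loss of a set $T\subseteq[N]$ is
$$\mathcal L_T=\frac1{|T|}\sum_{i\in T}\big(\log r_i^T+\log c_i^T-2S_{ii}\big),\qquad r_i^T=\sum_{j\in T}K_{ij},\quad c_j^T=\sum_{i\in T}K_{ij}.$$
A mini-batch is a set of $B$ distinct indices. Throughout, $\beta\ge1$, and $c,C$ denote positive absolute constants that may change from line to line.

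Let $g_T$ be the gradient of $\mathcal L_T$ on the product of the $2N$ spheres. We write $\|g\|_*$ for the sum of the Euclidean norms of the $2N$ blocks of $g$. A rule that draws a mini-batch and a step size produces an expected update of the form $\sum_Tw_Tg_T$ with $w_T\ge0$.

**Definition 1 (Selection rule and bias).** A *selection rule* assigns weights $w_T\ge0$ to the mini-batches. Its bias at $(\mathcal U,\mathcal V)$ is
$$\operatorname{bias}(w)=\Big\|\sum_{|T|=B}w_Tg_T-g_{[N]}\Big\|_*.$$
The rule is *adaptive* if $w$ may depend on $(\mathcal U,\mathcal V)$, and *non-adaptive* otherwise. It is *partition-based* if $w$ is the law of a uniformly chosen block of a random partition of $[N]$ into mini-batches.

The weights need not sum to one, so our lower bounds survive any rescaling of the learning rate. SHUFFLED-BATCH is the partition-based rule $w_T=1/\binom NB$.

The norm is suited to shared encoders. If each embedding is a differentiable $\Gamma$-Lipschitz function of a parameter $\theta$, the chain rule bounds the bias of the gradient in $\theta$ by $\Gamma\operatorname{bias}(w)$.

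We say that $(\mathcal U,\mathcal V)$ *retrieves correctly* if $S_{ii}>\max\{S_{ij},S_{ji}\}$ for all $i\ne j$.

## 3 THEORETICAL RESULTS

We begin with the two examples. The first shows that the equivalence theorem of Sreenivasan et al. does not extend to shared encoders, whichever batches are used.

**Theorem 1 (All mini-batches agree on a non-stationary point).** *Let $2\le B<N$ and $d\ge N+6$. Consider the normalized linear encoder*
$$f_\theta(x,x')=\frac{x+\theta x'}{\|x+\theta x'\|},\qquad x,x'\in\mathbb R^d,\quad\theta\in\mathbb R,$$
*shared by both views. There are $N$ input pairs, on which $f_\theta$ is $1$-Lipschitz in $\theta$, such that:*

1. *the embeddings at $\theta=0$ retrieve correctly;*
2. *$\theta=0$ is the unique global minimizer of $\mathcal L_T(\theta)$ for every $T$ of size $B$;*
3. *$\mathcal L_{[N]}'(0)\ge c\sqrt\beta\,(1-B/N)\min\{1,e^\beta/B\}$.*

The second example needs only six dimensions. It uses a rare class of samples, whose proportion in the dataset no mini-batch can reproduce.

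**Proposition 1 (No mini-batch has the right sign).** *Let $\beta\ge3$, $d\ge6$, $B\mid N$ and $2\le B\le N/2$. There are embeddings and a tangent vector $z$, with all blocks of norm at most one, such that*
$$\langle g_T,z\rangle\le0\ \text{ for every mini-batch }T,\qquad \langle g_{[N]},z\rangle\ge c\sqrt\beta\min\{1,e^{4\beta}/B^2\}.$$

Our main theorem says that these two obstructions determine the optimal rate. **In the rest of this section, $B\mid N$ and $2\le B\le N/2$.**

**Theorem 2 (Adaptive selection).** *Let $\rho=\min\{1,\ e^\beta/B+e^{4\beta}/B^2\}$.*

*(a) If $d\ge N+6$, there are embeddings at which every $w\ge0$ has bias at least $c\sqrt\beta\,\rho$.*

*(b) For every $d$, the partition-based rule BALANCED-BATCH has bias at most $C\beta^2\rho$ at all embeddings. Its partition can be sampled with $\operatorname{poly}(N,d)$ operations on real numbers.*

Adaptivity is necessary for this rate.

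**Theorem 3 (Non-adaptive selection).** *SHUFFLED-BATCH has bias at most $C\beta\min\{1,e^{2\beta}/B\}$ at all embeddings. If $d\ge N+6$, every non-adaptive rule has bias at least $c\sqrt\beta\min\{1,e^{2\beta}/B\}$ at some embeddings.*

The upper bound here is the usual ratio-estimator calculation, included for comparison. The exponential advantage of adaptivity disappears once the training pairs have been fitted.

**Theorem 4 (Correct retrieval).** *At embeddings that retrieve correctly, SHUFFLED-BATCH has bias at most $C\beta\min\{1,e^\beta/B\}$. If $d\ge N+6$, there are such embeddings at which every $w$, even with negative entries, has bias at least $c\sqrt\beta\min\{1,e^\beta/B\}$.*

Batches of maximum loss behave differently, since their worst-case bias does not decay with $B$.

**Proposition 2 (Hardest batches).** *For $d\ge2$, there are embeddings at which $\|g_{[N]}\|_*\ge c\sqrt\beta$, while $g_T=0$ for every mini-batch of maximum loss and for every block of a partition of maximum total loss.*

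Finally, the standard descent argument turns Theorem 2(b) into a guarantee for training.

**Corollary 1.** *Suppose that each embedding is differentiable and $\Gamma$-Lipschitz in $\theta\in\mathbb R^p$, and that the full-batch and mini-batch losses have $\Lambda$-Lipschitz gradients. At the start $\theta_t$ of each epoch, draw a BALANCED-BATCH partition, and take one gradient step of size $\eta B/N$ on each block. Then*
$$\frac1k\sum_{t=0}^{k-1}\mathbb E\|\nabla\mathcal L_{[N]}(\theta_t)\|^2\le C\Gamma^2\beta^4\rho^2+\frac{2(\mathcal L_{[N]}(\theta_0)-\inf\mathcal L_{[N]})}{\eta k}+C\eta\Lambda\beta^2\Gamma^2.$$

All proofs are in Appendix B.

## 4 DETAILS OF BATCH SELECTION ALGORITHMS

We go through the four classes of Sreenivasan et al. Optimality refers to worst-case bias, under the assumptions of the table and up to factors polynomial in $\beta$.

**NON-ADAPTIVE, NON-PARTITION-BASED.** By Theorem 3, uniform sampling is optimal in this class. No design fixed in advance has a better rate.

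**NON-ADAPTIVE, PARTITION-BASED.** SHUFFLED-BATCH has the same weights as uniform sampling, so it is also optimal.

**ADAPTIVE, NON-PARTITION-BASED.** Theorem 2(a) applies even if all $\binom NB$ losses and gradients are inspected. Top-1 ordered SGD, which takes a batch of maximum loss, falls under Proposition 2.

**ADAPTIVE, PARTITION-BASED.** The greedy rules BcS and ScB belong here, and Proposition 2 concerns the exact solution of the problem they approximate. BALANCED-BATCH instead makes each batch resemble the whole dataset. It has three parts.

*Grouping.* The data are divided into $O(\beta)$ groups. Within each group, the full-batch softmax matrices have trace norm at most $e^\beta$. Treating the groups independently then limits the bias caused by dependence between an anchor and its negatives. This gives the term $e^\beta/B$.

*Splitting.* Each group is split recursively by the Gram–Schmidt walk (Bansal et al., 2018). The softmax denominators, and their derivatives in one chosen direction, are preserved with error of order $e^{2\beta}/B$ relative to the denominators. This error enters the bias quadratically. Recursive balancing of kernel features is the idea behind kernel thinning (Dwivedi & Mackey, 2024), which Carrell et al. (2025) apply to attention. Lu et al. (2022) use vector balancing to order samples for SGD.

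*Mixing.* The partition so far controls one direction. Online gradient ascent (Zinkevich, 2003) produces a mixture of partitions that controls all directions.

Like BcS and ScB, the rule reads all current embeddings. Its purpose is to establish tightness, and we make no claim that it is fast in practice. Appendix C summarizes it.

## 5 CONCLUSION

For $\beta\ge1$, $B\mid N$, $2\le B\le N/2$ and $d\ge N+6$, we have determined the optimal worst-case gradient bias of mini-batch selection within a factor $O(\beta^{3/2})$. Selection does not move the threshold $B\approx e^{2\beta}$, and above it the gain is at most about $e^\beta$.

These results concern fidelity to the full-batch gradient with the in-batch loss left unchanged. They do not address downstream accuracy or estimators that modify the loss. The exact power of $\beta$, and the optimal rate in fixed dimension, remain open.

## A ADDITIONAL DEFINITIONS

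A *direction* is a tuple $z=(\xi_i,\zeta_i)_{i\le N}$ with $\xi_i\perp u_i$, $\zeta_i\perp v_i$ and $\|\xi_i\|,\|\zeta_i\|\le1$. The directions form a convex set $\mathcal Z$, and $\|g\|_*=\max_{z\in\mathcal Z}\langle g,z\rangle$ for tangent $g$.

The derivative of $S$ along $z$ is
$$H_{ij}=\beta(\xi_i^\top v_j+u_i^\top\zeta_j),\qquad |H_{ij}|\le2\beta.$$
The loss $\mathcal L_T$ is a convex function of the matrix $S$. Its derivative along any matrix $H$ is
$$D_T(H)=\frac1{|T|}\sum_{i,j\in T}K_{ij}\left(\frac{H_{ij}-H_{ii}}{r_i^T}+\frac{H_{ij}-H_{jj}}{c_j^T}\right).\tag{1}$$
Thus $\langle g_T,z\rangle=D_T(H)$ and $\|g_T\|_*\le8\beta$.

Let $\phi$ be a feature map of the exponential kernel, so that $\langle\phi(x),\phi(y)\rangle=e^{\beta x^\top y}$ and $\|\phi(x)\|=e^{\beta\|x\|^2/2}$.

A matrix has a *factorization of size $s$* if its entries are $\langle a_i,b_j\rangle$ with $\max_i\|a_i\|\max_j\|b_j\|\le s$. An $n\times n$ matrix with this property has trace norm at most $ns$, since the trace norm of a product is at most the product of the Frobenius norms. Sizes multiply under entrywise products, by tensoring the vectors.

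We use two published results.

**Fact 1** (Bansal et al., 2018, Theorem 1.3 of the arXiv version, with starting point zero). *Given vectors $y_1,\dots,y_n$ of norm at most one, a polynomial-time randomized algorithm outputs signs $\sigma_s$ with $\mathbb E\exp\langle a,\sum_s\sigma_sy_s\rangle\le e^{20\|a\|^2}$ for all $a$.*

In particular, $\mathbb E\langle a,\sum_s\sigma_sy_s\rangle^2\le40\|a\|^2$. Multiplying all signs by one independent uniform sign ensures $\mathbb E\sigma_s=0$.

**Fact 2** (Hoeffding, 1963, Theorem 4). *A continuous convex function of the sum of a uniform sample from a finite population has no larger expectation without replacement than with replacement.*

## B MAIN THEORETICAL RESULTS

In the examples, $e_1,\dots,e_N,f_0,\dots,f_5$ are orthonormal. The symbol $*$ denotes the nonnegative coefficient that makes the embedding or direction being defined a unit vector. When $B\mid N$, we write $M=N/B$.

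### B.1 Proof of Theorem 1

Assign types $a(i)\in\{1,2\}$ to the indices as evenly as possible. Set
$$b_1=1,\qquad b_2=b=e^{1/4},\qquad\kappa=\min\{B,e^\beta/5\},\qquad\ell_i=\log(1+\kappa/b_{a(i)}).$$
Since $e^{-1}+1/5<e^{-1/2}$, we have $\ell_i\le\beta-\frac12$. We may therefore define
$$\sqrt\beta\,u_i=\sqrt{\ell_i}\,e_i+\tfrac12f_0+*f_3,\qquad
\sqrt\beta\,v_j=\sqrt{\ell_j}\,e_j+\tfrac12\mathbf 1_{\{a(j)=2\}}f_0+\tfrac12f_{a(j)}+*f_4.$$
Then $K_{ij}=b_{a(j)}+\kappa\mathbf 1_{\{i=j\}}$. Retrieval is correct because $1+\kappa\ge1+e/5>b$.

Define four numbers in $[-1,1]$:
$$h_{11}=0,\qquad h_{12}=-\frac{\kappa}{b(B+\kappa)},\qquad h_{21}=1,\qquad h_{22}=\frac B{B+\kappa}.$$
Take $\zeta_i=0$ and $\xi_i=(h_{a(i)1}f_1+h_{a(i)2}f_2)/\sqrt2+*f_5$. This is a direction, and $H_{ij}=\sqrt{\beta/8}\,h_{a(i)a(j)}$.

Let $T$ contain $n_1$ indices of type 1 and $n_2$ of type 2, and put $n=n_1+n_2$. Every row sum equals $r=n_1+bn_2+\kappa$, and $c_j^T=nb_{a(j)}+\kappa$. Pairs of equal type contribute nothing to (1), so
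$$D_T(H)=\sqrt{\frac\beta8}\,\frac{n_1n_2}{n}\left[\frac{b(h_{12}-h_{11})+h_{21}-h_{22}}r+\frac{h_{21}-h_{11}}{n+\kappa}+\frac{b(h_{12}-h_{22})}{bn+\kappa}\right].$$
The first numerator is zero. Combining the other two fractions gives
$$D_T(H)=\sqrt{\frac\beta8}\,\frac{n_1n_2}{n}\cdot\frac{\kappa(b-1)(n-B)}{(n+\kappa)(bn+\kappa)(B+\kappa)}.\tag{2}$$
This vanishes for every mini-batch. For $T=[N]$ we have $n_1n_2\ge2N^2/9$ and $\kappa\le B<N$, whence
$$D_{[N]}(H)\ge c\sqrt\beta\,\frac\kappa B\Big(1-\frac BN\Big)\ge c\sqrt\beta\Big(1-\frac BN\Big)\min\{1,e^\beta/B\}.\tag{3}$$

Now let the two views of sample $i$ be $(u_i,\xi_i)$ and $(v_i,0)$. Their embeddings are $s(u_i+\theta\xi_i)$ and $v_i$, where $s=(1+\theta^2)^{-1/2}$. Both are $1$-Lipschitz in $\theta$. The logit matrix is $s(S+\theta H)$, so (3) proves item 3.

For a mini-batch $T$, convexity in the logits gives
$$\mathcal L_T(\theta)\ge\mathcal L_T(0)+(s-1)D_T(S)+s\theta D_T(H).$$
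The last term is zero by (2). Correct retrieval and (1) give $D_T(S)<0$. Hence $\mathcal L_T(\theta)>\mathcal L_T(0)$ whenever $\theta\neq0$. ∎

### B.2 Proof of Proposition 1

Put
$$m=M\lfloor40Be^{-2\beta}\rfloor+\lfloor M/2\rfloor,\qquad\mu=m/M,\qquad W=N/m=B/\mu.$$
The fractional part of $\mu$ lies in $[\frac13,\frac12]$. Since $\lfloor x\rfloor+\frac13\ge x/4$ for $x\ge0$,
$$10Be^{-2\beta}\le\mu\le40Be^{-2\beta}+\tfrac12.\tag{4}$$
Using $\beta\ge3$ and $B\ge2$, we obtain $m/N=\mu/B\le0.35$ and $1+W\le1+e^{2\beta}/10\le e^{2\beta-2}$.

Give $m$ indices type 3, and divide the rest as evenly as possible between types 1 and 2. Choose $s\in[-1,1]$ with $(1+s)(\beta-1)=\log(1+W)$, and let $\lambda=\log\frac{1+2W}{1+W}\in(0,1)$. Define
$$\sqrt\beta\,u_i=\sqrt{\beta-1}\,f_3+\lambda\mathbf 1_{\{a(i)=2\}}f_0+*f_4,$$
$$\sqrt\beta\,v_j=\begin{cases}-\sqrt{\beta-1}\,f_3+f_{a(j)},&a(j)\in\{1,2\},\\ s\sqrt{\beta-1}\,f_3+f_0+*f_5,&a(j)=3.\end{cases}$$
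Indexed by types, the matrix $K$ is
$$e^{1-\beta}\begin{pmatrix}1&1&1+W\\1&1&1+2W\\1&1&1+W\end{pmatrix}.$$

For $\varepsilon\in[0,\frac18]$, put $\gamma=\frac98-\varepsilon$. Let $\zeta_i=0$, and let $\xi_i$ be $f_2/2$, $-\gamma f_1/2$ or $0$ for types 1, 2 or 3 respectively. Then $H_{ij}$ equals $\sqrt\beta/2$ on type pair $(1,2)$, equals $-\gamma\sqrt\beta/2$ on $(2,1)$, and is zero elsewhere.

Let $T$ have size $n$ and type counts $n_1,n_2,k$, and put $t=kW/n$. By (1),
$$D_T(H)=\frac{\sqrt\beta}2\,\frac{n_1n_2}{n^2}\left[1+\frac1{1+t}-\gamma\Big(1+\frac1{1+2t}\Big)\right].$$
The construction rests on the identity
$$\frac{1+1/(1+t)}{1+1/(1+2t)}=\frac98-\Psi(t),\qquad\Psi(t)=\frac{(1-t)^2}{8(1+t)^2}.$$
It yields
$$D_T(H)=\frac{\sqrt\beta}2\,\omega_T\big(\varepsilon-\Psi(t)\big),\qquad\omega_T=\frac{n_1n_2}{n^2}\cdot\frac{2+2t}{1+2t}\ge0.\tag{5}$$
The full batch has $t=1$ and $\omega_{[N]}\ge c$. Therefore
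$$D_{[N]}(H)\ge c\sqrt\beta\,\varepsilon.\tag{6}$$

A mini-batch has $t=k/\mu$. Since $k$ is an integer, $|k-\mu|\ge\frac13$, and so
$$\frac{|1-t|}{1+t}\ge\frac{|k-\mu|}{2\mu+|k-\mu|}\ge\frac1{6\mu+1}.$$
Take $\varepsilon=1/(8(6\mu+1)^2)$. Then (5) is nonpositive for every mini-batch. By (4), $\varepsilon\ge c\min\{1,e^{4\beta}/B^2\}$, and (6) completes the proof. ∎

### B.3 The lower bounds in Theorems 2–4

**Theorem 4.** In the example of B.1, every linear combination of mini-batch gradients is orthogonal to $z$, by (2). The bias is therefore at least $D_{[N]}(H)$. Apply (3) with $B\le N/2$.

**Theorem 2(a).** If $\beta\ge3$, Proposition 1 gives bias at least $c\sqrt\beta\min\{1,e^{4\beta}/B^2\}$ for every $w\ge0$. Use whichever of the two examples gives the larger bound. If $\beta<3$, then $e^{4\beta}/B^2\le e^9e^\beta/B$, and the first example suffices.

**Theorem 3.** If $\beta<3$ or $B\le e^{2\beta}$, the claim follows from Theorem 2(a). Otherwise use the embeddings of B.2, for which (4) gives $\mu\ge10$.

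Fix non-adaptive weights with total mass $w_0$. Average their bias over all relabelings of the samples. By convexity of the norm, some relabeling has bias at least
$$\|w_0\,\mathbb Eg_T-g_{[N]}\|_*,$$
where $T$ is a uniform mini-batch. Choose $\varepsilon=\mathbb E[\omega_T\Psi(t)]/\mathbb E\omega_T\in[0,\frac18]$. Then $\mathbb ED_T(H)=0$ by (5). In view of (4) and (6), it remains to prove $\varepsilon\ge c/\mu$.

Let $\mathbb E'$ refer to the uniform law reweighted by $n_1n_2$. Since $(2+2t)/(1+2t)\in[1,2]$, we have $\varepsilon\ge\frac12\mathbb E'\Psi(t)$. Under this law, $T$ consists of one uniform index of type 1, one of type 2, and $B-2$ uniform further indices. Thus $k$ is hypergeometric, with
$$\mu':=\mathbb E'k=\frac{(B-2)m}{N-2}\in[\mu-1,\mu],\qquad
\operatorname{Var}'k=\mu'\Big(1-\frac m{N-2}\Big)\frac{N-B}{N-3}\ge\frac\mu6.$$
By Fact 2, its fourth central moment is at most that of the corresponding binomial variable, which is at most $\mu+3\mu^2$.

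Hence $\delta=k-\mu$ satisfies $\mathbb E'\delta^2\ge\mu/6$ and $\mathbb E'\delta^4\le C\mu^2$. By Cauchy–Schwarz,
$$8\,\mathbb E'\Psi(t)=\mathbb E'\frac{\delta^2}{(2\mu+\delta)^2}\ge\frac{(\mathbb E'\delta^2)^2}{\mathbb E'[\delta^2(2\mu+\delta)^2]}\ge\frac{c\mu^2}{\mu^3}.\qquad∎$$

### B.4 An expansion of the bias

For the upper bounds, fix a direction $z$. We treat the part of (1) with denominators $r_i^T$, denoted $R_T$. The other part follows by exchanging $(u,\xi)$ with $(v,\zeta)$.

Let $T$ be a random mini-batch such that $X_j=M\mathbf 1_{\{j\in T\}}$ has mean one for every $j$. Define
$$P_{ij}=\frac{K_{ij}}{r_i^{[N]}},\qquad\bar H_i=\sum_jP_{ij}H_{ij},\qquad A_{ij}=P_{ij}(H_{ij}-\bar H_i),$$
$$Y_i=\sum_jP_{ij}X_j,\qquad Z_i=\sum_jA_{ij}X_j.$$
The rows $P_i$ sum to one and the rows $A_i$ sum to zero. Thus $Y_i-1=\langle P_i,X-\mathbf 1\rangle$ and $Z_i=\langle A_i,X-\mathbf 1\rangle$. Also $|A_{ij}|\le4\beta P_{ij}$, so $|Z_i/Y_i|\le4\beta$.

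We have $R_T=\frac1N\sum_iX_i(\bar H_i-H_{ii}+Z_i/Y_i)$. Consequently,
$$\mathbb ER_T-R_{[N]}=\frac1N\sum_i\mathbb E\Big[X_i\frac{Z_i}{Y_i}\Big].\tag{7}$$
We will use the pointwise bound
$$\Big|\frac{Z_i}{Y_i}-Z_i\Big|\le\frac{Z_i^2}\beta+8\beta(Y_i-1)^2.\tag{8}$$
To verify it, write the left side as $|Z_i/Y_i|\,|Y_i-1|$. If $Y_i\ge\frac12$, this is at most $2|Z_i||Y_i-1|\le Z_i^2/\beta+\beta(Y_i-1)^2$. Otherwise it is at most $4\beta|Y_i-1|\le8\beta(Y_i-1)^2$.

### B.5 The upper bounds in Theorems 3 and 4

Weights of total mass one always have bias at most $16\beta$. It therefore suffices to prove the bounds proportional to $1/B$.

Let $T$ be uniform and put $p_i=\max_jP_{ij}\ge1/N$. We claim that
$$\big|\mathbb E[Z_i/Y_i\mid i\in T]\big|\le C\beta Mp_i.$$
This is immediate if $Mp_i\ge1$, so suppose $Mp_i<1$ and condition on $i\in T$.

For $j\neq i$, the conditional mean of $X_j$ is $1-\frac{M-1}{N-1}$. Hence, for any vector $f$ with $|f_j|\le P_{ij}$, the conditional mean of $\langle f,X-\mathbf 1\rangle$ has absolute value at most $Mp_i+M/N\le2Mp_i$. By Fact 2, its conditional variance is at most $M\sum_jf_j^2\le Mp_i$. Its conditional second moment is therefore at most $5Mp_i$. Applying these bounds to $f=P_i$ and $f=A_i/(4\beta)$, and using (8), proves the claim.

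By (7),
$$|\mathbb ER_T-R_{[N]}|\le\frac{C\beta}B\sum_ip_i.$$
The bound $p_i\le e^{2\beta}/N$ proves Theorem 3.

Under correct retrieval, $p_i=P_{ii}$. Theorem 4 then follows from the next lemma, whose proof resembles the log-ratio bound on mutual information (Cheng et al., 2020).

**Lemma 1.** *For all unit embeddings, $\operatorname{tr}P\le e^\beta$.*

*Proof.* Let $q_i=P_{ii}/\operatorname{tr}P$, $\bar u=\sum_iq_iu_i$ and $\bar v=\sum_iq_iv_i$. Gibbs' inequality gives, for every $i$,
$$\sum_jq_j\log P_{ij}\le\sum_jq_j\log q_j=\sum_jq_j\log P_{jj}-\log\operatorname{tr}P.$$
Average over $i$ with weights $q_i$. The row normalizers cancel, leaving
$$\log\operatorname{tr}P\le\beta\sum_iq_i(u_i-\bar u)^\top(v_i-\bar v)\le\beta\sqrt{(1-\|\bar u\|^2)(1-\|\bar v\|^2)}\le\beta.\qquad∎$$

### B.6 Proof of Theorem 2(b)

If $B<e^{2\beta}$, then $\rho=1$ and any partition suffices. Assume from now on that $B\ge e^{2\beta}$. Let $P'$ be the analogue of $P$ with $\mathcal U$ and $\mathcal V$ exchanged.

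**Lemma 2 (Grouping).** *The set $[N]$ can be partitioned into $G\le7\beta$ groups, each of size divisible by $M$, such that for every group $I$ both $P_{I\times I}$ and $P'_{I\times I}$ have factorizations of size $e^\beta/|I|$.*

*Proof.* Let $Q$ be the set of indices not yet assigned. Its size $n$ is divisible by $M$. Suppose $n>Ne^{-\beta}$. Then $n/M>Be^{-\beta}\ge e$, so $n/M\ge3$.

Among probability vectors $q$ on $Q$ with all $q_j\le3/n$, choose one that minimizes the norm of $\bar v=\sum_jq_jv_j$. If $q_j<3/n$, moving $q$ slightly towards the point mass at $j$ is feasible. Optimality gives $\bar v^\top(v_j-\bar v)\ge0$, and hence
$$\|v_j-\bar v\|^2\le1-\|\bar v\|^2\le1.$$
At most $n/3$ indices have $q_j=3/n$. Construct $\bar u$ in the same way, with its own weights. At least $n/3$ indices of $Q$ then satisfy both $\|v_j-\bar v\|\le1$ and $\|u_j-\bar u\|\le1$. Take $M\lfloor n/(3M)\rfloor$ of them as the next group $I$. Its size lies in $[n/5,n/3]$.

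By Jensen's inequality,
$$r_i^{[N]}\ge\frac n3\sum_{j\in Q}q_je^{\beta u_i^\top v_j}\ge\frac n3e^{\beta u_i^\top\bar v}.$$
Therefore
$$P_{ij}=\Big\langle\frac{e^{\beta u_i^\top\bar v}}{r_i^{[N]}}\phi(u_i),\ \phi(v_j-\bar v)\Big\rangle$$
is a factorization on $I\times I$ of size $3e^\beta/n\le e^\beta/|I|$. The same argument applies to $P'$, using $\bar u$.

Once $n\le Ne^{-\beta}$, make $Q$ the last group. Since $r_i^{[N]}\ge Ne^{-\beta}$, the factorization $P_{ij}=\langle\phi(u_i)/r_i^{[N]},\phi(v_j)\rangle$ has size $e^{2\beta}/N\le e^\beta/n$, and likewise for $P'$.

Each earlier step removes at least a fifth of $Q$. Thus $G\le2+\beta/\log(5/4)\le7\beta$. ∎

For the next two lemmas, let $\psi_1,\dots,\psi_N$ be any vectors of norm at most one. For $f\in\mathbb R^N$, put
$$\|f\|_\psi=\inf\{\|a\|:f_j=\langle a,\psi_j\rangle\text{ for all }j\}.$$
Lemma 3 combines binary rounding (Lovász et al., 1986) with the device of appending coordinate vectors to the features (Harshaw et al., 2024).

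**Lemma 3 (One split).** *For $Q\subseteq[N]$ of size $n$ and an integer $0\le k\le n$, one can sample a $k$-subset $Q'\subseteq Q$ that contains each index with probability $k/n$ and satisfies, for every $f$,*
$$\operatorname{Var}\sum_{j\in Q'}f_j\le121\min\Big\{\sum_{j\in Q}f_j^2,\ \|f\|_\psi^2\Big\}.$$

*Proof.* Denote the minimum by $F$, and let $L=\lceil\log_2n\rceil$. Start from the vector $x\in[0,1]^Q$ with all entries $k/n$.

Round every entry down to a multiple of $2^{-L}$. Then add $2^{-L}$ on a uniformly random subset of the size needed to restore the sum $k$. This preserves the mean by symmetry. It changes $\langle f,x\rangle$ by at most $\max_{j\in Q}|f_j|\le\sqrt F$.

Now proceed through $\ell=L,\dots,1$. At stage $\ell$, all entries are multiples of $2^{-\ell}$. The number of odd multiples is even, because the sum is an integer. Pair their indices as $(i_s,j_s)$, and apply Fact 1 to the vectors
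$$\tfrac13\big(\mathbf e_{i_s}-\mathbf e_{j_s},\ \psi_{i_s}-\psi_{j_s}\big),$$
where the $\mathbf e_j$ are coordinate vectors of $\mathbb R^Q$. These vectors have norm at most one. Add $2^{-\ell}\sum_s\sigma_s(\mathbf e_{i_s}-\mathbf e_{j_s})$ to $x$.

The sum is unchanged, and the entries become multiples of $2^{-\ell+1}$ in $[0,1]$. The increment of $x$ has conditional mean zero. Apply the second-moment bound of Fact 1 to either block of coordinates. It shows that the increment of $\langle f,x\rangle$ has conditional variance at most $360\cdot4^{-\ell}F$.

At the end, $x$ is the indicator of a $k$-subset. The variances add up to at most $(1+120)F$. ∎

**Lemma 4 (Partition).** *Given $G$ groups of sizes divisible by $M$, one can sample an ordered partition of $[N]$ into $M$ mini-batches with the following properties. For the block $T$ in any fixed position, the vector $X=M\mathbf 1_T$ satisfies:*

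1. *$\mathbb EX=\mathbf 1$;*
2. *$\operatorname{Cov}X$ is block diagonal over the groups and has operator norm at most $CM$;*
3. *$\mathbb E[X_i\langle f,X-\mathbf 1\rangle^2]\le CGM^2\|f\|_\psi^2$ for all $i$ and $f$.*

*Proof.* Start with $[N]$, which is to be divided into $M$ batches. A set that is to be divided into $m\ge2$ batches is split into two children, which are to be divided into $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$ batches. To split it, apply Lemma 3 in these proportions to its intersection with each group, independently. Each such intersection has size $m|I|/M$, so all sizes are integers.

Fix a leaf of this tree. Let $Q_0=[N],Q_1,\dots,Q_k=T$ be the sets on the path to it, and let $m_0=M,\dots,m_k=1$ be their numbers of batches. The $m_\ell$ are deterministic and satisfy $m_\ell/m_{\ell-1}\in[\frac13,\frac23]$. In particular, $\sum_\ell1/m_\ell\le3$.

The vectors $X^\ell=(M/m_\ell)\mathbf 1_{Q_\ell}$ form a martingale from $\mathbf 1$ to $X$, and different groups evolve independently. This proves item 1 and block diagonality.

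Let $\Delta_\ell=\langle f,X^\ell-X^{\ell-1}\rangle$. Lemma 3 applies equally to a chosen subset and to its complement. Summing it over the groups gives
$$\mathbb E[\Delta_\ell^2\mid Q_0,\dots,Q_{\ell-1}]\le121\frac{M^2}{m_\ell^2}\min\Big\{\sum_{j\in Q_{\ell-1}}f_j^2,\ G\|f\|_\psi^2\Big\}.\tag{9}$$
The first entry of the minimum has expectation $(m_{\ell-1}/M)\|f\|^2$. Thus $\sum_\ell\mathbb E\Delta_\ell^2\le CM\|f\|^2$, which proves item 2.

For item 3, use the martingale property, the inequality $X_i^\ell\le3X_i^{\ell-1}$, and then (9):
$$\mathbb E[X_i\Delta_\ell^2]=\mathbb E[X_i^\ell\Delta_\ell^2]\le3\,\mathbb E[X_i^{\ell-1}\Delta_\ell^2]\le363\,G\frac{M^2}{m_\ell^2}\|f\|_\psi^2.$$
Now apply Minkowski's inequality for the probability measure $X_i\,d\mathbb P$, and use $\sum_\ell1/m_\ell\le3$. ∎

For a partition $\Pi$ into mini-batches, write $\operatorname{err}(\Pi)=\frac1M\sum_{T\in\Pi}g_T-g_{[N]}$.

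**Lemma 5 (One direction).** *For every $z\in\mathcal Z$, one can sample $\Pi$ such that*
$$|\mathbb E\langle\operatorname{err}(\Pi),z\rangle|\le C\beta^2\big(e^\beta/B+e^{4\beta}/B^2\big).$$

*Proof.* Put $\hat\phi=e^{-\beta/2}\phi$. Apply Lemma 4 with the groups of Lemma 2 and the features
$$\psi_j=\frac12\Big(\hat\phi(v_j),\ \hat\phi(v_j)\otimes\frac{(v_j,\zeta_j)}{\sqrt2},\ \hat\phi(u_j),\ \hat\phi(u_j)\otimes\frac{(u_j,\xi_j)}{\sqrt2}\Big).\tag{10}$$
These have norm at most one. Their Gram matrix is explicit, so they can be represented in $\mathbb R^N$.

We have
$$P_{ij}=\frac{e^\beta}{r_i^{[N]}}\langle\hat\phi(u_i),\hat\phi(v_j)\rangle,\qquad H_{ij}=\beta\langle(\xi_i,u_i),(v_j,\zeta_j)\rangle.$$
Together with $r_i^{[N]}\ge Ne^{-\beta}$ and $|\bar H_i|\le2\beta$, this gives
$$\|P_i\|_\psi\le2e^{2\beta}/N,\qquad\|A_i\|_\psi\le8\beta e^{2\beta}/N.$$
Fix a block $T$ of the partition. By (8) and Lemma 4(3),
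$$\mathbb E\Big[X_i\Big|\frac{Z_i}{Y_i}-Z_i\Big|\Big]\le CG\beta\,\frac{e^{4\beta}}{B^2}.\tag{11}$$

It remains to bound the contribution of $X_iZ_i$ to (7). The matrices $(H_{ij})_{i,j}$ and $(\bar H_i)_{i,j}$ each have a factorization of size $2\beta$. By Lemma 2, $A_{I\times I}$ therefore has trace norm at most $4\beta e^\beta$ for each group $I$.

The rows of $A$ sum to zero. Lemma 4(2) and the duality between trace and operator norms now give
$$\Big|\frac1N\sum_i\mathbb E[X_iZ_i]\Big|=\Big|\frac1N\sum_{i,j}A_{ij}\operatorname{Cov}(X_i,X_j)\Big|\le\frac{CM}N\sum_I\|A_{I\times I}\|_{\rm tr}\le CG\beta\,\frac{e^\beta}B.\tag{12}$$

Insert (11) and (12) into (7), and use $G\le7\beta$. The groups and features serve both views, so the same bound holds for the other part of (1). Averaging over the $M$ blocks proves the lemma. ∎

**Completion of the proof.** Set $J=NB^2$, $\alpha=\sqrt{2N/J}/(16\beta)$ and $z_1=0$. For $t=1,\dots,J$, sample $\Pi_t$ from Lemma 5 with direction $z_t$. Let $z_{t+1}$ be the Euclidean projection of $z_t+\alpha\operatorname{err}(\Pi_t)$ onto $\mathcal Z$. BALANCED-BATCH returns $\Pi_t$ for a uniformly random $t$.

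The Euclidean norm of $\operatorname{err}(\Pi_t)$ is at most $16\beta$. For any fixed $z\in\mathcal Z$, projection therefore gives
$$\|z_{t+1}-z\|^2\le\|z_t-z\|^2-2\alpha\langle\operatorname{err}(\Pi_t),z-z_t\rangle+\alpha^2(16\beta)^2.$$
Summing over $t$ and using $\|z\|^2\le2N$, we obtain
$$\frac1J\sum_t\langle\operatorname{err}(\Pi_t),z\rangle\le\frac1J\sum_t\langle\operatorname{err}(\Pi_t),z_t\rangle+\frac{16\sqrt2\,\beta}B.$$
Take expectations, applying Lemma 5 conditionally on the past to each term on the right. Maximizing over $z$ shows that the bias is at most $C\beta^2(e^\beta/B+e^{4\beta}/B^2)$. Since $B\ge e^{2\beta}$, this is at most $C\beta^2\rho$.

The construction solves at most $2N$ convex quadratic programs and makes polynomially many calls to Fact 1. ∎

### B.7 Proofs of Proposition 2 and Corollary 1

*Proof of Proposition 2.* Choose unit vectors $p,q$ with $p^\top q=1-1/\beta$. Set $u_i=v_i=p$ for $B\lfloor M/2\rfloor$ indices, and $u_i=v_i=q$ for the others.

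Every mini-batch has loss at most $2\log B$, with equality exactly when all its embeddings coincide. A partition into such batches exists, so every maximizing batch or partition uses only these. On such a batch, $H_{ij}=0$ for every direction. Hence $g_T=0$.

Now let $\xi_i$ be the unit tangent from $p$ towards $q$ whenever $u_i=p$, and let all other blocks be zero. Then $H_{ij}=\sqrt{2\beta-1}$ when $(u_i,v_j)=(p,q)$, and $H_{ij}=0$ otherwise. There are at least $2N^2/9$ such pairs, and each has $P_{ij}\ge1/(eN)$. By (1), $D_{[N]}(H)\ge c\sqrt\beta$. ∎

*Proof of Corollary 1.* All gradients in $\theta$ have norm at most $G_0=8\beta\Gamma$. Within an epoch, the parameter therefore moves by at most $\eta G_0$. Hence
$$\theta_{t+1}=\theta_t-\eta(\bar g+\delta),$$
where $\bar g$ is the average gradient of the blocks at $\theta_t$, $\|\delta\|\le\Lambda\eta G_0$ and $\|\bar g+\delta\|\le G_0$.

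Write $\mathcal L=\mathcal L_{[N]}$. By Theorem 2(b), the conditional mean of $\bar g$ is within $b_0=C\Gamma\beta^2\rho$ of $\nabla\mathcal L(\theta_t)$. Smoothness gives
$$\mathbb E[\mathcal L(\theta_{t+1})\mid\theta_t]\le\mathcal L(\theta_t)-\frac\eta2\|\nabla\mathcal L(\theta_t)\|^2+\frac\eta2b_0^2+\frac32\Lambda\eta^2G_0^2.$$
Take expectations and sum over the epochs. ∎

## C ALGORITHM DESCRIPTIONS

**Algorithm 1: BALANCED-BATCH**

*Input:* unit embeddings $\mathcal U,\mathcal V$, an inverse temperature $\beta\ge1$, and a batch size $B\mid N$.

*Output:* a partition of $[N]$ into mini-batches.

1. If $B<e^{2\beta}$, return a uniformly random partition.
2. Form the groups of Lemma 2.
3. Set $z=0$, $J=NB^2$ and $\alpha=\sqrt{2N/J}/(16\beta)$.
4. For $t=1,\dots,J$:
   - compute the features (10) for the direction $z$;
   - sample $\Pi_t$ by the recursive splitting of Lemma 4;
   - replace $z$ by $z+\alpha\operatorname{err}(\Pi_t)$, and rescale each block of norm greater than one to norm one.
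5. Return $\Pi_t$ for a uniformly random $t\in[J]$.
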